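# Optimal Extragradient Methods for Variational Inequalities with Bounded or Summable Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a monotone Lipschitz variational inequality in a Hilbert space, with a solution at distance $R$ from the starting point. We construct a nested extragradient method which uses $N$ inexact projection steps and finds a point with residual $O(R/N+\delta)$ whenever each error is at most $\delta$. If instead the sum of the errors is at most a known number $\Delta$, a variant with randomly selected output has expected residual $O((R+\Delta)/N)$. Thus the optimal rate of exact methods survives, in expectation, arbitrary summable errors. The constants are absolute, though very large. In infinite dimensions, both bounds have optimal order when $\delta$, respectively $\Delta/N$, is at most $R$, and neither can be attained by a method whose iterates and output have predetermined coefficients.

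**Keywords:** Computational error; extragradient method; Hilbert space; oracle complexity; variational inequality

**Mathematics Subject Classification:** 47H05, 47H14, 47J25, 65K15

## 1. Introduction

Reich and Zaslavski [14] proved that the extragradient method [10] and its half-space variant [4] still converge weakly under summable computational errors. Their proof gives a smallest residual of order $N^{-1/2}$ after $N$ steps, and this order cannot be improved for the exact extragradient method [7]. With exact computations, anchored methods attain the optimal order $1/N$ [3, 12, 17]. In this paper we ask whether optimal speed and optimal tolerance to errors are compatible.

For the weak gap of averaged iterates, a positive answer is known [9], but that gap controls the residual only through its square root. Anchored methods amplify errors. For example, the reflected Halpern scheme of [16] needs $\sum k\Delta_k<\infty$, where the $\Delta_k$ are the errors, in order to guarantee the rate $1/N$. Approximate solutions under nonsummable errors are studied in [11, 18]. The closest earlier technique is recursive regularization, due to Allen-Zhu [1] and extended to monotone operators by Chen and Luo [5]. It was designed for unbiased noise. Its residual bound is a sum over logarithmically many scales, so a deterministic error is paid for once at each scale.

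We show that no loss is necessary. Let $R$ be the distance from the starting point to the solution set.

- Errors bounded by $\delta$ allow the residual $O(R/N+\delta)$, without knowledge of $R$ or $\delta$ (Theorem 2.1).
- Errors whose sum is at most a known $\Delta$ allow the expected residual $O((R+\Delta)/N)$ (Theorem 5.1). The errors may be adversarial, and only the final selection of the output is random.

Section 8 gives matching lower bounds in infinite dimensions. It also shows that every method with predetermined coefficients misses these bounds by an unbounded factor. This applies to anchoring, averaging and recursive regularization with fixed schedules.

As in [5, 6], we approximate resolvents by extragradient iterations. The new ingredient is a step which passes from one resolvent parameter to a much larger one without increasing the mean square error (Lemma 3.2). Nesting this step produces a tree which is too large to compute, but which carries most of its weight on a small part. For summable errors we add a test which discards corrupted computations. Its analysis uses the stopping argument of John and Nirenberg [8]. We have made no attempt to obtain practical constants.

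Throughout, $H$ is a real Hilbert space. For a nonempty closed convex set $D\subset H$, we write $P_D$ for the nearest point projection and $N_D$ for the normal cone. Thus
$$\langle x-P_D(x),y-P_D(x)\rangle\le0,\qquad x\in H,\ y\in D. \tag{1.1}$$

We need the following facts about a maximal monotone operator $M$ (see [2, Chapter 23]). For $\lambda>0$ and $z\in H$, the Yosida approximation $M_\lambda z$ is the unique $a$ with $a\in M(z-\lambda a)$. It satisfies
$$\langle M_\lambda z-M_\lambda z',z-z'\rangle\ge\lambda\|M_\lambda z-M_\lambda z'\|^2, \tag{1.2}$$
$$M_\mu\big(z-(\lambda-\mu)M_\lambda z\big)=M_\lambda z,\qquad 0<\mu<\lambda. \tag{1.3}$$
If $M$ has zeros, then $z-\lambda M_\lambda z$ converges in norm, as $\lambda\to\infty$, to the zero nearest to $z$. A sum of two maximal monotone operators on $H$ is maximal monotone if the domain of one meets the interior of the domain of the other [15].

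We also use Doob's inequalities. For a finite $H$-valued martingale $Y_0,\dots,Y_k$ and $s>0$,
$$\mathbb P\big(\max_i\|Y_i\|>s\big)\le s^{-2}\,\mathbb E\|Y_k\|^2,\qquad \mathbb E\max_i\|Y_i\|^2\le4\,\mathbb E\|Y_k\|^2. \tag{1.4}$$

## 2. The first main result

Let $C\subset H$ be nonempty, closed and convex. Let $f:H\to H$ be monotone on $C$ and $L$-Lipschitz on $H$, where $L>0$. Suppose that the solution set
$$S=\{u\in C:\ \langle f(u),x-u\rangle\ge0\text{ for all }x\in C\}$$
is nonempty. Fix $x_0\in H$ and put
$$R=\operatorname{dist}(x_0,S),\qquad \tau=\frac1{4L},\qquad r(x)=\|x-P_C(x-\tau f(x))\|.$$
The *residual* $r$ is $3$-Lipschitz and vanishes exactly on $S$. The operator $A=\tau f+N_C$ is maximal monotone [15] and has zero set $S$. Hence (1.2) gives
$$\|A_\lambda x_0\|\le R/\lambda. \tag{2.1}$$

A *query* at $(x,y)\in H\times H$ returns an approximation of $P_C(x-\tau f(y))$. Its *error* is the distance from the exact value. Errors may depend arbitrarily on the past, and all other operations are exact. This model covers errors both in $f$ and in $P_C$.

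**Direct estimates.** Given $z\in H$, $\lambda\ge4$ and an integer $m\ge1$, let $g(x)=\tau f(x)+(x-z)/\lambda$. Starting from $\xi_0=z$, perform $2m$ extragradient iterations
$$\zeta_k\approx P_C(\xi_k-g(\xi_k)),\qquad \xi_{k+1}\approx P_C(\xi_k-g(\zeta_k)), \tag{2.2}$$
each consisting of two queries. The *direct estimate* of $A_\lambda z$ is
$$\mathcal D(z,\lambda,m)=\frac1\lambda\Big(z-\frac1m\sum_{k=m+1}^{2m}\xi_k\Big).$$

**Records.** Set
$$h=2^{-15},\qquad p_1=h/16,\qquad p_2=3h,\qquad p_0=1-p_1-p_2.$$
A *record* is a finite rooted tree whose nodes $\nu$ carry triples $(z_\nu,\lambda_\nu,v_\nu)\in H\times(0,\infty)\times H$. Each node $(z,\lambda,v)$ which is not a leaf has three children $(z_i,\lambda_i,v_i)$, $i=0,1,2$, where
$$
\begin{aligned}
&z_0=z, &&\lambda_0=\lambda,\\
&z_1=z-(1-h)\lambda v_0, &&\lambda_1=h\lambda,\\
&z_2=z-(1-h)\lambda\big(v_0+h(v_1-v_0)\big), &&\lambda_2=h\lambda,\\
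&v=p_0v_0+p_1v_1+p_2v_2.
\end{aligned}\tag{2.3}
$$
We regard $v_\nu$ as an estimate of $A_{\lambda_\nu}z_\nu$. By (1.3), $A_\lambda z$ solves the equation $y=A_{h\lambda}(z-(1-h)\lambda y)$. Thus (2.3) is a step of extragradient type for this equation, starting from $v_0$.

The function $\varphi(\gamma)=p_0^{1-\gamma}+h^\gamma(p_1^{1-\gamma}+p_2^{1-\gamma})$ has $\varphi(0)=1$. Since $-p_0\log p_0\le1-p_0$,
$$\varphi'(0)\le h\Big(\frac{49}{16}+\frac{\log16}{16}-3\log3\Big)<0.$$
By continuity, we can fix $\gamma,\beta\in(0,1)$ such that
$$p_0^{1-\gamma}+h^{\beta\gamma}(p_1^{1-\gamma}+p_2^{1-\gamma})\le1. \tag{2.4}$$
Put $\omega=4^{-1/\gamma}$. Let $\Gamma\ge1$ be a large absolute constant, specified in Sections 4 and 7.

**Initialization.** Given $N\ge1$, put $n=\lfloor N/14\rfloor$. If $n<4\Gamma$, output $x_0$. Otherwise let $\Lambda$ be the largest number $4h^{-j}$, $j=0,1,\dots$, with $\Gamma\Lambda\le n$. Call $\mathcal E(x_0,\Lambda,1)$.

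**Recursive step.** A call $\mathcal E(z,\lambda,w)$, of *weight* $w$, returns a record with root $(z,\lambda,v)$.

- If $\lambda=4$ or $w<\omega(\lambda/\Lambda)^\beta$, the call is *terminal*. It returns a single leaf with $v=\mathcal D(z,\lambda,\lceil wn\rceil)$.
- Otherwise it calls $\mathcal E(z_i,\lambda_i,p_iw)$ for $i=0,1,2$, in this order, and joins the three records according to (2.3).

**Output.** Call a leaf $\ell$ of the final record *fine* if $\lambda_\ell=4$. Output $z_\ell$ for a fine leaf which minimizes $\|v_\ell\|+\|z_\ell-x_0\|/\Lambda$.

**Theorem 2.1.** *There is an absolute constant $c$ with the following property. The algorithm makes at most $N$ queries. If every error is at most $\delta$, then its output $x$ satisfies*
$$r(x)\le c\Big(\frac RN+\delta\Big),\qquad \|x-x_0\|\le c(R+N\delta).$$

Taking $C=H$ and $f=I-T$ gives a bound of the same order for $\|x-Tx\|$, where $T:H\to H$ is a nonexpansive map which has a fixed point and is evaluated inexactly.

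**Corollary 2.2.** *There is a deterministic method with the following property. If the error of the $k$-th query is $o(1/k)$, then its output $x^k$ after $k$ queries converges in norm to $P_S(x_0)$, and $r(x^k)=o(1/k)$.*

## 3. Auxiliary results

**Lemma 3.1.** *For every $z\in H$, we have $r(z)\le8\|A_4z\|$. If the errors of the $4m$ queries in a direct estimate have sum $\sigma$, then*
$$\|\mathcal D(z,\lambda,m)-A_\lambda z\|\le e^{-m/(2\lambda)}\|A_\lambda z\|+2\sigma/m.$$

*Proof.* Put $a=A_\lambda z$ and $u=z-\lambda a$, so that $u=P_C(u+a-\tau f(u))$. For $\lambda=4$ this gives
$$r(z)\le\|z-u\|+\|u+a-z\|+\tau L\|z-u\|=8\|a\|.$$

For every $\lambda\ge4$, the map $g$ is $\frac12$-Lipschitz and is $\lambda^{-1}$-strongly monotone on $C$. Moreover, $-g(u)\in N_C(u)$. Consider an exact step $\zeta=P_C(\xi-g(\xi))$, $\xi^+=P_C(\xi-g(\zeta))$. Then $\langle g(\zeta),\zeta-u\rangle\ge\|\zeta-u\|^2/\lambda$. Applying (1.1) to both projections, we obtain
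$$
\begin{aligned}
\|\xi^+-u\|^2
&\le\|\xi-u\|^2-\|\xi-\xi^+\|^2+2\langle g(\zeta),u-\xi^+\rangle\\
&\le\|\xi-u\|^2-\|\xi-\zeta\|^2-\|\zeta-\xi^+\|^2+2\langle g(\xi)-g(\zeta),\xi^+-\zeta\rangle-\tfrac2\lambda\|\zeta-u\|^2\\
&\le\|\xi-u\|^2-\tfrac34\|\xi-\zeta\|^2-\tfrac2\lambda\|\zeta-u\|^2\\
&\le(1-1/\lambda)\|\xi-u\|^2.
\end{aligned}
$$
Hence, if $\sigma_k$ is the sum of the two errors in (2.2),
$$\|\xi_{k+1}-u\|\le\Big(1-\frac1{2\lambda}\Big)\|\xi_k-u\|+\sigma_k. \tag{3.1}$$
Since $\|\xi_0-u\|=\lambda\|a\|$, the mean of $\|\xi_k-u\|$ over $m<k\le2m$ is at most $e^{-m/(2\lambda)}\lambda\|a\|+2\lambda\sigma/m$. Divide by $\lambda$. □

Denote the root of a record by $o$, and the children of $\nu$ by $\nu0,\nu1,\nu2$. Consider the random walk which moves from $\nu$ to $\nu i$ with probability $p_i$ and stops at a leaf $\ell$. We write $\mathbb E_\nu$ and $\mathbb P_\nu$ for the walk started at $\nu$, and omit the index if $\nu=o$. By (2.3), the values $v_\nu$ along the walk form a martingale. Put
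$$V_\nu=\mathbb E_\nu\|v_\ell-v_\nu\|^2,\qquad U_\nu=\sum_ip_i\|v_{\nu i}-v_\nu\|^2.$$
Then $V_\nu=0$ at leaves, and $V_\nu=U_\nu+\sum_ip_iV_{\nu i}$ at the other nodes. Finally, set
$$\kappa=h/16,\qquad B=2+p_1^{-1/2}.$$

The definition of a record involves no operator, so the next lemma applies to every $M$.

**Lemma 3.2.** *Given a record and a maximal monotone operator $M$, put $e^M_\nu=v_\nu-M_{\lambda_\nu}z_\nu$. Then*
$$\|e^M_o\|^2+\kappa V_o\le\mathbb E\|e^M_\ell\|^2.$$

*Proof.* Fix a node $(z,\lambda,v)$ with children as in (2.3). Let $e,e_0,e_1,e_2$ be the corresponding vectors $e^M_\nu$. By induction over the tree, it suffices to prove that
$$Q:=\sum_ip_i\|e_i\|^2-\|e\|^2\ge\kappa\sum_ip_i\|v_i-v\|^2. \tag{3.2}$$

Put $a=M_\lambda z$ and $G(y)=M_{h\lambda}(z-(1-h)\lambda y)$. By (1.2) and (1.3),
$$G(a)=a,\qquad-\langle G(y)-G(y'),y-y'\rangle\ge h\|G(y)-G(y')\|^2. \tag{3.3}$$
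For $i=1,2$, let $u_i=v_i-v_0$ and $s_i=u_i-b_i$, where
$$b_1=G(v_0)-a,\qquad b_2=G(v_0+hu_1)-a.$$
Then $e_0=v_0-a$, $e_i=e_0+s_i$ and $e=e_0+p_1u_1+p_2u_2$. Expanding the squares gives
$$Q=\sum_{i=1}^2p_i\big(\|s_i\|^2-2\langle e_0,b_i\rangle\big)-\|p_1u_1+p_2u_2\|^2. \tag{3.4}$$

Apply (3.3) to the three pairs formed from $a$, $v_0$ and $v_0+hu_1$. This yields
$$-\langle e_0,b_1\rangle\ge h\|b_1\|^2,\qquad-\langle e_0,b_2\rangle\ge h\big(\|b_2\|^2+\langle b_2,u_1\rangle\big),\qquad\langle b_1-b_2,b_2+s_1\rangle\ge0.$$
Since $u_1=b_1+s_1$, the last inequality says that
$$\langle b_2,u_1\rangle\ge\|b_2\|^2+\langle2b_2-b_1,s_1\rangle.$$
Set $P=\frac18\|b_1\|^2+12\|b_2\|^2$ and $W=\frac1{16}\|s_1\|^2+3\|s_2\|^2$. Substituting in (3.4), we get
$$Q\ge hW+h^2\Big(P+6\langle2b_2-b_1,s_1\rangle-\big\|\tfrac1{16}u_1+3u_2\big\|^2\Big). \tag{3.5}$$

By the Cauchy–Schwarz inequality,
$$\big\|\tfrac1{16}b_1+3b_2\big\|^2\le\tfrac{25}{32}P,\qquad\big\|\tfrac1{16}s_1+3s_2\big\|^2\le4W,\qquad\|2b_2-b_1\|^2\le9P.$$
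Also $\|s_1\|^2\le16W$. Therefore the expression in parentheses in (3.5) is at least
$$\tfrac7{32}P-76\sqrt{PW}-4W\ge\tfrac3{32}P-11556\,W.$$
As $11556h<1/2$, it follows that $Q\ge\frac12hW+\frac3{32}h^2P$. On the other hand,
$$\sum_ip_i\|v_i-v\|^2\le p_1\|u_1\|^2+p_2\|u_2\|^2\le h(P+2W).$$
These two bounds imply (3.2). □

**Lemma 3.3.** *Every record satisfies $\mathbb E\|z_\ell-z_o\|\le B\lambda_o(\mathbb E\|v_\ell\|^2)^{1/2}$.*

*Proof.* By (2.3), $z_\nu-z_{\nu i}=(\lambda_\nu-\lambda_{\nu i})y$, where $y$ is a convex combination of $v_{\nu0}$ and $v_{\nu1}$. Thus $\|y\|\le\|v_\nu\|+(U_\nu/p_1)^{1/2}$. Summing along the walk gives
$$\|z_\ell-z_o\|\le\lambda_o\Big(\max_\nu\|v_\nu\|+p_1^{-1/2}\Big(\sum_\nu U_\nu\Big)^{1/2}\Big),$$
where $\nu$ runs over the visited nodes and $U_\ell=0$. Now use (1.4) and the relation $\mathbb E\sum_\nu U_\nu=V_o\le\mathbb E\|v_\ell\|^2$. □

**Lemma 3.4.** *(i) The recursion is finite. The weights of the terminal calls have sum $1$, and the weights of those with $\lambda>4$ have sum at most $1/4$.*

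*(ii) For each $\eta\in(0,1/2]$ there is $\Gamma(\eta)$ such that, if $\Gamma\ge\Gamma(\eta)$, then every call satisfies $e^{-wn/(2\lambda)}\le\eta w$. In particular, $wn\ge1$.*

*Proof.* (i) A nonterminal call has $w\ge\omega(4/\Lambda)^\beta$. The weights of its three subcalls are at most $p_0w$ and have sum $w$. This proves the first two assertions.

Assign to each call the number $\Psi=w^{1-\gamma}(\lambda/\Lambda)^{\beta\gamma}$. By (2.4), the sum of $\Psi$ over the three subcalls is at most its value for the call itself. Hence its sum over the terminal calls is at most $1$. A terminal call with $\lambda>4$ has $w\le\omega^\gamma\Psi=\Psi/4$.

(ii) Every call has $w\ge p_1\omega(\lambda/\Lambda)^\beta$, because it is either the initial call or a subcall of a nonterminal one. Therefore
$$wn/\lambda\ge\Gamma w\Lambda/\lambda\ge\Gamma(p_1\omega)^{1/\beta}w^{1-1/\beta}.$$
Since $\beta<1$, for large $\Gamma$ the right-hand side exceeds $2\log(1/(\eta w))$ for all $w\in(0,1]$. □

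## 4. Proofs of Theorem 2.1 and Corollary 2.2

If $n<4\Gamma$, then $N$ is bounded by an absolute constant, and the theorem follows from $r(x_0)\le3R$. Otherwise
$$hN/(28\Gamma)\le\Lambda\le N. \tag{4.1}$$
We require $\Gamma\ge\Gamma(\eta)$ for $\eta=\sqrt\kappa/4$. A terminal call makes $4\lceil wn\rceil\le8wn$ queries, so there are at most $8n\le N$ queries in all.

From now on, write $a_\nu=A_{\lambda_\nu}z_\nu$ and $e_\nu=v_\nu-a_\nu$. Lemmas 3.1 and 3.4 give $\|e_\ell\|\le\eta\|a_\ell\|+8\delta$ at each leaf. Hence
$$\|e_\ell\|\le2\eta\|v_\ell\|+16\delta. \tag{4.2}$$
Put $Y^2=\mathbb E\|v_\ell\|^2=\|v_o\|^2+V_o$. By Lemma 3.2, (2.1) and (4.2),
$$Y^2\le2\|a_o\|^2+2\|e_o\|^2+V_o\le2(R/\Lambda)^2+\kappa^{-1}(8\eta^2Y^2+512\delta^2).$$
Since $8\eta^2=\kappa/2$, we obtain
$$Y\le2R/\Lambda+32\kappa^{-1/2}\delta. \tag{4.3}$$

The probability of reaching a leaf equals the weight of its call. By Lemma 3.4, the walk ends at a fine leaf with probability at least $3/4$. By Lemma 3.3, the selected leaf therefore satisfies
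$$\|v_\ell\|+\|z_\ell-x_0\|/\Lambda\le2(1+B)Y.$$
Moreover, $r(z_\ell)\le8\|a_\ell\|\le16\|v_\ell\|+128\delta$ by Lemma 3.1 and (4.2). Together with (4.1) and (4.3), this proves Theorem 2.1. □

To prove Corollary 2.2, put $y_1=x_0$ and proceed in stages $i=2,3,\dots$. In stage $i$, perform $2^{i+1}$ iterations (2.2) with $z=x_0$ and $\lambda=2^i$, starting from $y_{i-1}$, and call the result $y_i$. Then apply Theorem 2.1 with starting point $y_i$ and $N=2^i$. Let $x^k$ be the output of the last completed stage.

The queries of stage $i$ have indices of order $2^i$, so their errors are $o(2^{-i})$. Put $u=P_S(x_0)$ and $u_i=x_0-2^iA_{2^i}x_0$, and recall that $u_i\to u$. By (3.1),
$$\|y_i-u\|\le e^{-1}\|y_{i-1}-u\|+2\|u_i-u\|+o(1).$$
Hence $y_i\to u$. By Theorem 2.1, the output of stage $i$ has residual $o(2^{-i})$ and lies at distance $o(1)$ from $y_i$. □

## 5. The second main result

When only the sum of the errors is controlled, a few queries may be far less accurate than the rest. We modify the algorithm so that it discards their effects. Its input is now $N$ together with a number $\Delta>0$. The absolute constant $K$ is taken from Lemma 6.1.

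**Initialization.** Define $n$ and $\Lambda$ as before, again returning $x_0$ if $n<4\Gamma$. Compute
$$t=2\|\mathcal D(x_0,\Lambda,n)\|+32K\Delta/n$$
and call $\mathcal E(x_0,\Lambda,1)$.

**Recursive step.** Proceed as before, with one addition. After joining its three records, a nonterminal call computes $V$ at the new root. If $V>t^2$, it *rejects* this record and returns a single leaf with $v=\mathcal D(z,\lambda,\lceil wn\rceil)$.

**Output.** Select a fine leaf $\ell$ of the final record with probability proportional to its weight, and output $X=z_\ell$. If more than $N$ queries would be needed, or if there is no fine leaf, stop and output $x_0$.

**Theorem 5.1.** *There is an absolute constant $c$ with the following property. If the sum of the errors is at most $\Delta$, then the modified algorithm, which makes at most $N$ queries, satisfies*
$$\mathbb E\,r(X)\le c\,\frac{R+\Delta}N,\qquad\mathbb E\|X-x_0\|\le c(R+\Delta).$$
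*Here the expectations refer only to the final selection.*

For the asymptotic rate, no information about the errors is needed.

**Corollary 5.2.** *There is a method with the following property. If the errors are bounded by the terms of some summable sequence, unknown to the method, then its output $X^k$ after $k$ queries satisfies $\mathbb E\,r(X^k)=O(1/k)$.*

## 6. An auxiliary result

When all the variances in a record are bounded, the mean square error in Lemma 3.2 can be replaced by the mean error.

**Lemma 6.1.** *There is an absolute constant $K\ge1$ with the following property. If $\rho>0$ and a record satisfies $V_\nu\le\rho^2$ at every node, then*
$$\|e_o\|^2+V_o\le\tfrac12\rho^2+K^2\big(\mathbb E\|e_\ell\|\big)^2.$$

*Proof.* We first bound a fourth moment. Put
$$\pi(s)=\max_\nu\mathbb P_\nu(\|v_\ell-v_\nu\|>s).$$
Stop the walk from $\nu$ at the first node $\nu'$ with $\|v_{\nu'}-v_\nu\|>2\rho$. By (1.4), such a node is reached with probability at most $1/4$. Every increment of the martingale has norm at most $p_1^{-1/2}\rho$, so $\|v_{\nu'}-v_\nu\|\le B\rho$. It follows that $\pi(s+B\rho)\le\pi(s)/4$ for $s\ge0$. Consequently,
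$$\mathbb E\|v_\ell-v_o\|^4\le K_0\rho^4,\qquad K_0=B^4\sum_{j\ge0}(j+1)^44^{-j}. \tag{6.1}$$

Next we truncate the operator. Put
$$b=12(K_0/\kappa)^{1/2},\qquad T=2\|e_o\|+b\rho,$$
and let $D$ be the closed ball with center $v_o$ and radius $T$. The point $a_o$ lies in the domain of $A^{-1}$ and in the interior of $D$. Hence
$$M=(A^{-1}+N_D)^{-1}$$
is maximal monotone. By the definition of the Yosida approximation, $M_\lambda z$ always belongs to $D$, and $M_\lambda z=A_\lambda z$ whenever $A_\lambda z\in D$. In particular, $e^M_o=e_o$.

Fix a leaf and put $s=\|v_\ell-v_o\|$. Then $\|e^M_\ell\|\le s+T$. There are three cases.

- If $s>T/2$, then $\|e^M_\ell\|^2\le9s^2\le36s^4/T^2$.
- If $s\le T/2$ and $a_\ell\in D$, then $e^M_\ell=e_\ell$, so $\|e^M_\ell\|^2\le\frac32T\|e_\ell\|$.
- If $s\le T/2$ and $a_\ell\notin D$, then $\|e_\ell\|>T/2$, so $\|e^M_\ell\|^2\le\frac94T^2\le5T\|e_\ell\|$.

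Write $\bar e=\mathbb E\|e_\ell\|$. Lemma 3.2, applied to $M$, and (6.1) now give
$$
\begin{aligned}
\|e_o\|^2+\kappa V_o&\le5T\bar e+36K_0\rho^4/T^2\\
&\le10\|e_o\|\bar e+5b\rho\bar e+\tfrac14\kappa\rho^2\\
&\le\tfrac12\|e_o\|^2+\tfrac12\kappa\rho^2+(50+25b^2/\kappa)\,\bar e^{\,2}.
\end{aligned}
$$
Subtract $\frac12\|e_o\|^2$ and divide by $\kappa\le1/2$. □

## 7. Proofs of Theorem 5.1 and Corollary 5.2

As before, we may assume that $n\ge4\Gamma$. We require $\Gamma\ge\Gamma(\eta)$ for $\eta=1/(640K)$. Lemma 3.4 still applies, since rejections do not change the weights or the parameters $\lambda$ of the calls.

For the analysis, let the run continue with exact answers if it exceeds $N$ queries. The total error is then still at most $\Delta$. Step 2 will show that this continuation is never needed.

By Lemma 3.1, the initial direct estimate differs from $A_\Lambda x_0$ by at most $\frac12\|A_\Lambda x_0\|+2\Delta/n$. Thus
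$$\|A_\Lambda x_0\|\le t,\qquad\Delta\le\frac{nt}{32K},\qquad t\le\frac{3R}\Lambda+\frac{36K\Delta}n. \tag{7.1}$$

*Step 1: bounds for all calls.* We claim that every call $\mathcal E(z,\lambda,w)$ satisfies
$$\|A_\lambda z\|\le160t/w, \tag{7.2}$$
and that the value $v$ at the root of its returned record satisfies
$$\|v-A_\lambda z\|\le2t/w. \tag{7.3}$$
We use induction in the order of execution, proving (7.2) when a call starts and (7.3) when it returns.

Consider a record formed or returned by a call of weight $w$. A leaf of weight $w_\ell$ has probability $w_\ell/w$ in this record. The call which produced that leaf has already started, so it satisfies (7.2). Lemmas 3.1 and 3.4 yield
$$\|e_\ell\|\le\frac t{4K}+\frac{2\sigma_\ell}{w_\ell n},$$
where $\sigma_\ell$ is the sum of the errors in the direct estimate at $\ell$. Therefore, in this record,
$$\mathbb E\|e_\ell\|\le\frac t{4K}+\frac2{wn}\sum_\ell\sigma_\ell\le\frac t{4K}+\frac t{16Kw}. \tag{7.4}$$
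A returned record has $V_\nu\le t^2$ at every node. Lemma 6.1 with $\rho=t$ bounds the error at its root by
$$\frac t{\sqrt2}+\frac t4+\frac t{16w}\le\frac{2t}w.$$
This proves (7.3).

The initial call satisfies (7.2) by (7.1). Suppose that a nonterminal call satisfies (7.2). Put $a=A_\lambda z$, $a_i=A_{\lambda_i}z_i$ and $e_i=v_i-a_i$. Subcall $0$ satisfies (7.2), because $a_0=a$ and its weight is smaller. The map $G$ in (3.3) is $h^{-1}$-Lipschitz, so
$$\|a_1-a\|\le\|e_0\|/h,\qquad\|a_2-a_1\|\le\|v_1-v_0\|\le\|e_1\|+\|a_1-a\|+\|e_0\|.$$
Once subcall $0$ has returned, (7.3) gives $\|e_0\|\le5t/(2w)$. Once subcall $1$ has returned, it gives $\|e_1\|\le32t/(hw)$. Hence, when subcall $i\in\{1,2\}$ starts,
$$\|a_i\|\le\frac{160t}w+\frac{40t}{hw}\le\frac{160t}{3hw}\le\frac{160t}{p_iw}.$$
This completes the induction.

*Step 2: the cost of rejections.* Suppose that a call of weight $w$ rejects a record. Its root has variance $V>t^2$, while all its other nodes have variance at most $t^2$. Lemma 6.1 with $\rho^2=V$ shows that $\mathbb E\|e_\ell\|>t/(2K)$ in this record. By (7.4),
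$$\sum_\ell\sigma_\ell\ge\frac{wnt}{8K}.$$
The leaves of a rejected record never appear in a later record. So each query contributes to at most one of these sums. By (7.1), the total weight of the rejecting calls is at most
$$8K\Delta/(nt)\le1/4.$$
Each terminal or rejecting call uses at most $8wn$ queries for its own direct estimate. Including the initialization, there are at most $4n+8n(1+1/4)=14n\le N$ queries.

*Step 3: the output.* A leaf of the final record which is not fine comes either from a terminal call with $\lambda>4$ or from a rejecting call. By Lemma 3.4 and Step 2, the fine leaves have total weight at least $1/2$.

By (7.1) and (7.3), $\|v_o\|\le3t$. Since $V_o\le t^2$, we have $(\mathbb E\|v_\ell\|^2)^{1/2}\le4t$. Then (7.4) gives $\mathbb E\|a_\ell\|\le5t$. Conditioning on the leaf being fine, and using Lemmas 3.1 and 3.3, we find that
$$\mathbb E\,r(X)\le80t,\qquad\mathbb E\|X-x_0\|\le8B\Lambda t.$$
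Theorem 5.1 follows from (4.1) and (7.1). □

For Corollary 5.2, run the modified algorithm from $x_0$ with $\Delta=1$ and $N=1,2,4,\dots$, padding each run to exactly $N$ queries. The errors of each sufficiently late run have sum at most $1$. The last run completed within $k$ queries has $N\ge k/4$. Hence $\mathbb E\,r(X^k)\le4c(R+1)/k$ for all large $k$. □

## 8. Lower bounds

In this section, $H$ is infinite-dimensional, $C=H$ and $x_0=0$. A query then amounts to an inexact value of $\tau f$, and $r(x)=\|\tau f(x)\|$. For $a>0$, put
$$\phi_a(s)=\max\{-a,\min\{a,s/4\}\},\qquad s\in\mathbb R.$$

The first bound is standard; its rate term uses the construction of [13]. Applied also with $\delta=\Delta/N$, it shows that both main theorems have optimal order.

**Proposition 8.1.** *Let $R>0$ and $0\le\delta\le R$. Suppose that a method deterministically chooses $N$ queries and then a finitely supported distribution for its output $X$. There are a monotone $L$-Lipschitz map $f$ with $\operatorname{dist}(0,S)\le R$ and errors at most $\delta$ for which*
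$$\mathbb E\,r(X)\ge\tfrac1{16}(R/N+\delta).$$

*Proof.* Let $d=N+1$, and let $\mathbf e_1,\dots,\mathbf e_d$ be orthonormal with sum $\mathbf s$. Define an orthogonal map $U$ by $U\mathbf e_i=\mathbf e_{i+1}$ for $i<d$, $U\mathbf e_d=-\mathbf e_1$, and $U=I$ on the orthogonal complement. Put
$$\tau f(x)=\tfrac18(I-U)(x-R\mathbf s/\sqrt d)=\tfrac18(I-U)x-\frac R{4\sqrt d}\,\mathbf e_1.$$
If $x$ is orthogonal to $\mathbf e_k,\dots,\mathbf e_d$, then $f(x)$ depends only on $\mathbf e_1,\dots,\mathbf e_k$. We may therefore answer exactly while choosing $\mathbf e_k$ orthogonal to the first $k$ query points. Finally, choose $\mathbf e_d$ orthogonal to all query points and all possible outputs. Every output $x$ then satisfies $\langle\tau f(x),\mathbf s\rangle=-R/(4\sqrt d)$. Hence $r(x)\ge R/(4d)\ge R/(8N)$.

For $\delta>0$, consider also $\tau f_\pm(x)=\phi_\delta(\langle x,\mathbf e_1\rangle\pm R)\mathbf e_1$. The answer $0$ is always admissible for both maps. At each point, their residuals have sum at least $\min\{\delta,R/4\}\ge\delta/4$. So one of them gives $\mathbb E\,r(X)\ge\delta/8$. Take the larger of the two bounds. □

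Let $g_k$ denote the $k$-th inexact value of $\tau f$. A method has *predetermined coefficients* if its query points and its output are linear combinations of the preceding $g_j$, with scalar coefficients fixed before the run.

**Proposition 8.2.** *Consider such a method with $N$ queries. Suppose that, for some $\varepsilon>0$, it guarantees $r(x)\le\varepsilon$ for every monotone $L$-Lipschitz $f$ with $\operatorname{dist}(0,S)\le1$.*

*(i) If the guarantee holds whenever the errors have sum at most $1$, then*
$$\frac1{16\varepsilon}\le2^{8N\varepsilon}.$$

*(ii) If it holds whenever every error is at most $\delta>0$, then*
$$\frac1{8\varepsilon}\le\Big(2+\frac{2\varepsilon}\delta\Big)^{1+4\varepsilon^2/\delta^2}.$$

Thus $\varepsilon$ is at least of order $(\log N)/N$ in (i). In (ii) with $\delta=1/N$, we must have $N\varepsilon\to\infty$ as $N\to\infty$.

*Proof.* Write the output as $x=\sum_j\theta_jg_j$, and put $T_k=4+\sum_{j\ge k}|\theta_j|$, so that $T_{N+1}=4$. We first work on a line in $H$.

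With exact answers for $\tau f(s)=\phi_{2\varepsilon}(s-1)$, we have $|x-1|\le4\varepsilon$ and $|x|\le2\varepsilon(T_1-4)$. Therefore
$$T_1\ge1/(2\varepsilon). \tag{8.1}$$

Call an interval of indices $[k,l)$ a *block* if $T_k\ge2T_l$. Given a block, let $\tau f=\phi_a$. Answer $g_j=a\operatorname{sign}\theta_j$ on the block, and answer exactly elsewhere. Each error is at most $2a$, and all answers before the block vanish. Hence
$$x\ge a(T_k-T_l)-a(T_l-4)\ge4a,\qquad r(x)=a. \tag{8.2}$$

(i) We may assume that $\varepsilon\le1/16$. Put $m=\lfloor1/(4\varepsilon)\rfloor\ge1/(8\varepsilon)$. By (8.2) with $a=2\varepsilon$, no interval of at most $m$ indices is a block. Thus $T_1\le4\cdot2^{\lceil N/m\rceil}\le8\cdot2^{8N\varepsilon}$. Now use (8.1).

(ii) If $\theta_k\ne0$, take $\tau f=\phi_a$ with $a=\delta|\theta_k|/T_{k+1}$. Answer $g_k=\delta\operatorname{sign}\theta_k$, and answer exactly elsewhere. The $k$-th query point is $0$, so the only error has size $\delta$. We get
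$$x\ge\delta|\theta_k|-a(T_{k+1}-4)=4a,$$
and so $a\le\varepsilon$. Consequently, $T_k\le(1+\varepsilon/\delta)T_{k+1}$ for every $k$.

Starting from the right end, split off shortest possible blocks for as long as possible. If there are $q$ of them, then
$$T_1\le4(2+2\varepsilon/\delta)^{q+1}.$$
Carry out the construction (8.2) with $a=\delta/2$ for all these blocks at once, on $q$ mutually orthogonal lines. The method acts separately on each line. At each query at most one line has a nonzero error, so every error is at most $\delta$. The residual of the output is $\delta\sqrt q/2$. Hence $q\le4\varepsilon^2/\delta^2$, and (8.1) completes the proof. □

We do not know whether the random selection in Theorem 5.1 can be replaced by a deterministic one.
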